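\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\title{Upper Bounds for MDS Codes of Large Dimension\\ over Alphabets of Even Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Write $M_q(k)$ for the greatest length of a $q$-ary MDS code of dimension
$k$, linear or not. For even $q\geq4$ not divisible by $3$, we prove that
$M_q(q-1)\leq q+2$ and $M_q(q-2)\leq q+1$. Both bounds are attained when $q$
is a power of $2$, and this completes the determination of $M_q(q-1)$ for
prime powers $q\geq3$. We also improve the bound $M_q(k)\leq q+k-1$ in large
dimensions with no divisibility condition other than that $q$ is even. For
even $q\geq40$ and $k\in\{q-2,q-1\}$ we obtain
$M_q(k)\leq q+k-1-(q/3)^{1/3}$. For even $q\geq16$ and $k>q+5-2\sqrt q$ we
obtain $M_q(k)\leq q+k-3$.
\end{abstract}

\section{Introduction}

Let $A=\{0,1,\ldots,q-1\}$. An $(n,k)$ MDS code over $A$ is a set of $q^k$
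words of length $n$ with minimum distance $n-k+1$. Equivalently, any $k$
symbols, placed in any $k$ coordinates, occur in exactly one codeword. No
algebraic structure is assumed. For $k\geq2$, let $M_q(k)$ be the largest $n$
for which such a code exists.

For $2\leq k\leq q-1$, the Main Conjecture on MDS codes is the bound
$$n\leq\begin{cases}q+2&\text{if $q$ is even and $k\in\{3,q-1\}$,}\\
q+1&\text{otherwise.}\end{cases}$$
Linear codes attain it for every prime power $q$. A proof of the conjecture
for linear codes has recently been given by Chen, Huang, Wu and Zhang
\cite{CHWZ}. For general codes it is open, although it has been verified for
small alphabets \cite{KKO,KO}. The general upper bound, due to Bush
\cite{Bush}, is
\begin{equation}\label{bush}
M_q(k)\leq q+k-1 .
\end{equation}
For even $q$, the work of Bruen and Silverman \cite{BS} and of Alderson
\cite{A05} gives the following. See also \cite{KP}, and \cite{A26} for a
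recent account.

\medskip

\textbf{Theorem 1.1} \cite{A05,BS} Let $q>2$ be even.

(1) For $k\geq3$, every $(q+k-2,k)$ MDS code extends to a $(q+k-1,k)$ MDS
code.

(2) If $k\geq4$ and $36\nmid q$, then $M_q(k)\leq q+k-3$.

\medskip

Linear codes of dimension $q-1$ or $q-2$ can be studied through their duals,
but a general code has no dual. For odd $q$ there is the following result of
Wang, quoted in \cite[Theorem 1.3]{YZ}; see also \cite{Bes}.

\medskip

\textbf{Theorem 1.2} If $q\geq3$ is odd, then $M_q(q-1)\leq q+1$.

\medskip

Yang and Zhang \cite{YZ} treated even $q$ by means of the partition weight
enumerator, a method later taken up by Alderson and Huntemann \cite{AH}.

\medskip

\textbf{Theorem 1.3} \cite{YZ} Let $q$ be even.

(1) If $q\equiv4\pmod 6$, then $M_q(q-1)\leq q+2$ and $M_q(q-2)\leq q+1$.

(2) If $l\geq1$ and $q-1$ does not divide $\binom{q+l-1}{l+2}$, then
$M_q(q-2)\leq q+l$.

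(3) If $k\geq4$ and $q-1$ does not divide $\binom{q+k-4}{k-1}$, then
$M_q(k)\leq q+k-3$.

\medskip

These bounds depend on a small prime factor of $q-1$. If $q-1$ is a prime
greater than $3$, they do not improve (\ref{bush}) for any $k\leq q-1$. If
moreover $36\mid q$, then neither does Theorem 1.1. This happens for
$q=72,108,180,\ldots$, infinitely often by Dirichlet's theorem.

In this paper we prove three bounds for even $q$.

\begin{itemize}
\item If $q\geq4$ and $3\nmid q$, then $M_q(q-1)\leq q+2$ and
$M_q(q-2)\leq q+1$ (Theorem 2.3). With Theorem 1.2, this gives the Main
Conjecture in dimension $q-1$ for all codes whenever $6\nmid q$.
\item If $q\geq40$ and $k\in\{q-2,q-1\}$, then
$M_q(k)\leq q+k-1-(q/3)^{1/3}$ (Theorem 2.7).
\item If $q\geq16$ and $k>q+5-2\sqrt q$, then $M_q(k)\leq q+k-3$
(Theorem 2.8).
\end{itemize}
To our knowledge, the last two are the first improvements of (\ref{bush}) in
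dimensions $k<q$ that hold for all large even $q$. Their proofs use the ranks
of incidence matrices over $\mathbb F_2$ in place of divisibility conditions.

We now fix notation and recall one more result. Deleting coordinates and
shortening preserve the MDS property. Hence there are $(n,k)$ MDS codes for
all $k\leq n\leq M_q(k)$, and
\begin{equation}\label{short}
M_q(k+1)\leq M_q(k)+1 .
\end{equation}
By permuting the symbols in each coordinate, any chosen codeword can be made
the zero word $\mathbf 0$. For words $x,y$ put
$\Delta(x,y)=\{i:x_i\neq y_i\}$. A \emph{hole} of a code is a word at distance
at least $2$ from every codeword. A coordinate is always deleted from a word
and from the code at the same time.

An $(s,2)$ MDS code over an alphabet of size $m$ is a \emph{net} of order $m$
and \emph{deficiency} $\delta=m+1-s$. Its points are the codewords, and its
lines are the sets $\{x:x_i=u\}$. A net of deficiency $0$ is an affine plane,
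so any two of its points lie on a line. The following theorem of Metsch
improves the completion theorem of Bruck \cite{Bruck}.

\medskip

\textbf{Theorem 1.4} \cite{Metsch} A net of order $m$ and deficiency
$\delta\geq1$ can be completed to an affine plane, by adding $\delta$ parallel
classes, if $3m>8\delta^3-18\delta^2+8\delta+4$. In particular this is so if
$m\geq3\delta^3$.

\medskip

In a completed net we call the lines of the net \emph{old} and the $\delta m$
added lines \emph{new}. A new line meets each old line in exactly one point.
Two distinct points are joined by a new line if and only if they agree in no
coordinate.

\section{New Upper Bounds for MDS Codes of Large Dimension}

We begin with two lemmas on holes. The first concerns codes with the
parameters of shortened Hamming codes, which are studied in \cite{SWK}. The
second is a version, for general codes of distance $4$, of Qvist's theorem
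that the tangents to an oval in a plane of even order are concurrent
\cite{Qvist}.

\medskip

\textbf{Lemma 2.1}~~Let $q\geq4$. Two holes of a $(q,q-2)$ MDS code cannot
differ in exactly one coordinate.

\medskip

\textbf{Proof:}~~Let $x$ be a hole and $i$ a coordinate. For $j\neq i$, let
$c^j$ be the codeword that agrees with $x$ outside $\{i,j\}$. Since $x$ is a
hole, $\Delta(x,c^j)=\{i,j\}$. For $j\neq j'$ the codewords $c^j,c^{j'}$ are
therefore distinct, and they agree outside $\{i,j,j'\}$. The minimum distance
is $3$, so they differ at $i$. Thus the $q-1$ symbols $c^j_i$ are all the
symbols other than $x_i$, and every word obtained by changing $x_i$ is at
distance $1$ from some $c^j$.\hfill$\Box$

\medskip

\textbf{Lemma 2.2}~~Let $q\geq4$ be even and let $x$ be a hole of a
$(q+1,q-2)$ MDS code. Let $T(x)$ be the set of coordinates $a$ such that $x$
is still a hole after $a$ is deleted. Then the pairs $\Delta(x,c)$, where $c$
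runs over the codewords at distance $2$ from $x$, partition the complement of
$T(x)$. Moreover $|T(x)|$ is $1$ or $q+1$.

\medskip

\textbf{Proof:}~~A coordinate lies outside $T(x)$ exactly when it lies in one
of these pairs. Distinct codewords give disjoint pairs, because the minimum
distance is $4$. This proves the first statement. As $q+1$ is odd, it also
shows that $T(y)\neq\emptyset$ for every hole $y$.

Suppose $|T(x)|\neq q+1$, and take a codeword $c$ with $\Delta(x,c)=\{i,j\}$.
Consider the $q-1$ words $y$ that agree with $x$ outside $i$ and have
$y_i\neq c_i$. Each has $\Delta(y,c)=\{i,j\}$. So each is a hole, and $T(y)$
is a nonempty subset of the $q-1$ coordinates other than $i,j$. By Lemma 2.1
these $q-1$ subsets are pairwise disjoint, so each has one element. The word
$x$ is one of the words $y$.\hfill$\Box$

\medskip

The next proof consists of two counts. The first is that of Yang and Zhang
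\cite{YZ}; the second is made at a word at distance $3$ from the code. For a
linear code they amount to projecting an arc of $PG(3,q)$ from a point on a
chord and from a point on no chord, and in that case the bound is classical
\cite{Casse,GK}.

\medskip

\textbf{Theorem 2.3}~~If $q\geq4$ is even and $3\nmid q$, then
$$M_q(q-1)\leq q+2\qquad\text{and}\qquad M_q(q-2)\leq q+1 .$$

\textbf{Proof:}~~By (\ref{short}) it is enough to prove the second bound. Let
$q\geq4$ be even and let $C$ be a $(q+2,q-2)$ MDS code. We show that
$3\mid q$.

For a word $x$, define a graph $L(x)$ on the $q+2$ coordinates: $\{a,b\}$ is
an edge if $x$ is a hole after $a$ and $b$ are deleted. So $\{a,b\}$ is a
non-edge if and only if
$$|\Delta(x,c)\setminus\{a,b\}|\leq1\quad\text{for some }c\in C.$$
If $x$ is a hole after $a$ is deleted, then $a$ has degree $1$ or $q+1$ in
$L(x)$, by Lemma 2.2. Call the sets $\Delta(x,c)$ of size $3$ the
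\emph{triples} of $x$. The minimum distance is $5$, so triples coming from
distinct codewords share at most one coordinate.

\emph{First count.} Choose $x$ with $\Delta(x,c)=\{i,j\}$ for some $c\in C$,
and let $F$ be the set of the other $q$ coordinates. Every codeword
$c'\neq c$ differs from $x$ in at least three coordinates of $F$. Hence the
triples of $x$ lie in $F$, and a pair in $F$ is a non-edge exactly when it lies
in a triple. For $a\in F$, the word $x$ is a hole after $a$ is deleted, and $a$
is adjacent to neither $i$ nor $j$. So $L(x)$ induces a perfect matching on
$F$. The remaining pairs of $F$ are partitioned by the triples, and therefore
\begin{equation}\label{first}
3\ \Big|\ \binom q2-\frac q2=\frac{q(q-2)}2 .
\end{equation}

\emph{Second count.} Fix a coordinate $i$, and choose $x$ with
$|\Delta(x,c)\setminus\{i\}|=2$ for some $c\in C$. Then $x$ is a hole after
$i$ is deleted. By Lemma 2.2, $i$ has a single neighbour $j$ in $L(x)$, and
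exactly $q/2$ codewords differ from $x$ in at most two coordinates other than
$i$. Each of them differs from $x$ in exactly two such coordinates.

Let $Y$ be the set of words that agree with $x$ outside $i$ and differ at $i$
from all these $q/2$ codewords. Then $|Y|\geq q/2\geq2$, and every $y\in Y$ is
at distance at least $3$ from $C$. Thus all degrees in $L(y)$ are $1$ or
$q+1$. The only neighbour of $i$ in $L(y)$ is $j$, so no vertex other than $j$
can have degree $q+1$. Fix $a\notin\{i,j\}$. By Lemma 2.1, $\{j,a\}$ is an
edge of $L(y)$ for at most one $y\in Y$. So for some $y\in Y$ the graph $L(y)$
is a perfect matching. Its non-edges are partitioned by the triples of $y$,
and therefore
\begin{equation}\label{second}
3\ \Big|\ \binom{q+2}2-\frac{q+2}2=\frac{q(q+2)}2 .
\end{equation}
Subtracting (\ref{first}) from (\ref{second}) gives $3\mid 2q$.\hfill$\Box$

\medskip

Combining this with Theorem 1.2 and the known linear codes, we get the
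following.

\medskip

\textbf{Corollary 2.3.1}~~Let $q\geq3$ be a prime power. Then $M_q(q-1)=q+1$
if $q$ is odd. If $q$ is even, then $M_q(q-1)=q+2$ and $M_q(q-2)=q+1$.

\medskip

For example, $M_{32}(31)=34$ and $M_{128}(127)=130$, where Theorems 1.1 and
1.3 give the upper bounds $60$ and $252$.

When $6\mid q$, both counts are consistent and another method is needed. We
prepare it in three lemmas. The first is a form of the rank bound of Bruen and
Ott \cite{BO}, and we include its short proof.

\medskip

\textbf{Lemma 2.4}~~Let $\rho$ be the rank over $\mathbb F_2$ of the
point-line incidence matrix $H$ of an $(s,2)$ MDS code over $A$. Then
$\rho^2\geq(s-1)q^2-sq$.

\medskip

\textbf{Proof:}~~Let $K$ be the matrix whose rows and columns are indexed by
the $sq^2$ incident point-line pairs, with entry $H(x,\ell')H(x',\ell)$ in row
$(x,\ell)$ and column $(x',\ell')$. It is a submatrix of $H\otimes H^{T}$, so
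its rank is at most $\rho^2$. Two points lie on at most one line, so the entry
is $1$ if and only if $x=x'$ or $\ell=\ell'$. Hence $I=K+K_1+K_2$ over
$\mathbb F_2$, where $K_1$ and $K_2$ are the matrices of the relations $x=x'$
and $\ell=\ell'$. Their ranks are $q^2$ and $sq$. Thus
$sq^2\leq\rho^2+q^2+sq$.\hfill$\Box$

\medskip

Let $C$ be an $(n,k)$ MDS code, $o$ a codeword, and $B$ a set of $k$
coordinates. For $b\in B$ put
$$S_b=S_b(o,B)=\{z\in C:\Delta(z,o)\cap B=\{b\}\},$$
so that $|S_b|=q-1$. For $k=q-2$ and $q$ even, these sets lie in a net of the
odd order $q-1$.

\medskip

\textbf{Lemma 2.5}~~Let $q\geq4$ be even, $k=q-2$ and $n\geq k+3$. There is a
set $S_\infty$ of $q-1$ words, defined on the coordinates outside $B$, such
that the words
$$\bigl(b,(z_i)_{i\notin B}\bigr),\qquad b\in B\cup\{\infty\},\ z\in S_b,$$
form an $(n-k+1,2)$ MDS code over alphabets of size $q-1$. The alphabet in
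coordinate $i\notin B$ is $A\setminus\{o_i\}$.

\medskip

\textbf{Proof:}~~We may assume $o=\mathbf0$. Two words of
$S_b\cup\{\mathbf0\}$ agree in $k-1$ coordinates of $B$, and so in none
outside $B$. Hence every nonzero symbol occurs exactly once in each coordinate
$i\notin B$ of $S_b$. Words from different sets $S_b$ agree in $k-2$
coordinates of $B$, and so in at most one outside $B$.

Let $i\neq j$ lie outside $B$ and let $u,v\neq0$. Write $(i,u)\sim(j,v)$ if no
$z\in\bigcup_{b\in B}S_b$ has $z_i=u$ and $z_j=v$. Exactly $q-2$ of these
words $z$ have $z_i=u$, and their symbols at $j$ are distinct. So, given
$i,u,j$, there is exactly one $v$ with $(i,u)\sim(j,v)$. Also
$(i,u)\sim(j,v)$ holds if and only if the word $(0,\ldots,0,u,v)$ is a hole of
the restriction of $C$ to $B\cup\{i,j\}$.

Suppose $(i,u)\sim(j,v)$ and $(i,u)\sim(l,w)$ with $j\neq l$. Then
$x=(0,\ldots,0,u,v,w)$ is a hole of the restriction of $C$ to
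$B\cup\{i,j,l\}$, and $j,l\in T(x)$. Lemma 2.2 gives $i\in T(x)$, that is,
$(j,v)\sim(l,w)$. Thus $\sim$, together with equality, is an equivalence
relation. It has $q-1$ classes, and each class specifies one nonzero symbol in
every coordinate outside $B$. Let $S_\infty$ consist of these $q-1$ words.
Then every pair of symbols occurs exactly once in every pair of
coordinates.\hfill$\Box$

\medskip

The covering argument in the next lemma is in the spirit of Bruck's treatment
of large cliques \cite{Bruck}. We write $1_X$ for the characteristic function
of $X$, with values in $\mathbb F_2$.

\medskip

\textbf{Lemma 2.6}~~Let $q\geq40$ be even, let $k=q-2$, and let $C$ be a
$(q+k-1-\delta,k)$ MDS code, where $\delta\geq1$ and $3\delta^3<q$. Let $R$ be
a set of $k-2$ coordinates and $F$ its complement. The codewords that vanish on
$R$ form a net $P$ of order $q$ and deficiency $\delta$ on the coordinates
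$F$; complete it by Theorem 1.4. For $i\in F$ and $u\in A$, let
$e_{i,u}:P\to\mathbb F_2$ be the characteristic function of the old line
$\{x\in P:x_i=u\}$.

If $z\in C$ has exactly one nonzero symbol on $R$, then
$\sum_{i\in F}e_{i,z_i}$ is a sum of characteristic functions of new lines.

\medskip

\textbf{Proof:}~~Put $s=|F|=q+1-\delta$, and note that $s>2\delta^3$. Let
$b\in R$ be the coordinate with $z_b\neq0$. Every $x\in P$ agrees with $z$ in
$k-3$ coordinates of $R$, and so in at most two coordinates of $F$. Let $X$ be
the set of $x\in P$ that agree with $z$ in exactly one coordinate of $F$, and
let $X_a$ be the part of $X$ for which this coordinate is $a$. Then
\begin{equation}\label{X}
1_X=\sum_{i\in F}e_{i,z_i}.
\end{equation}
The line $x_a=z_a$ meets the other $s-1$ lines $x_i=z_i$ in distinct points.
Hence $|X_a|=q-(s-1)=\delta$ and $|X|=\delta s$. A new line contains at most
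one point of each $X_a$, so at most $s$ points of $X$.

\emph{Step 1: every $x\in X$ is joined by new lines to at least $s-1$ other
points of $X$.}

Let $x\in X_c$ and $a\in F\setminus\{c\}$. Let $o\in P$ be the word with
$o_a=z_a$ and $o_c=z_c$, and put $B=R\cup\{a,c\}$. Then $z\in S_b(o,B)$ and
$x\in S_a(o,B)$, and these two words agree nowhere outside $B$. The net of
Lemma 2.5 has order $q-1\geq3\delta^3$ and deficiency $\delta$, so it too can
be completed. In that completion $z$ and $x$ lie on a new line, which meets the
old line $S_c(o,B)$ in a word $x'$. Outside $B$, the codeword $x'$ agrees
nowhere with $z$ and nowhere with $x$. Moreover $x'\in P$, and
$$x'_a=z_a\neq x_a,\qquad x'_c\neq z_c=x_c .$$
So $x'\in X_a$, and $x,x'$ agree nowhere on $F$. They are therefore joined by
a new line of $P$. The $s-1$ choices of $a$ give distinct points $x'$.

\emph{Step 2: $X$ is covered by $\delta$ new lines of $P$.}

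Each point is on $\delta$ new lines. By Step 1, $X$ is covered by new lines
that contain at least $s/\delta$ points of $X$. Let $\ell_1,\ldots,\ell_t$ be
a minimal cover by such lines. If $t\geq2\delta^2$, then the first $2\delta^2$
of them show that
$$\delta s\geq2\delta s-\binom{2\delta^2}{2},$$
contrary to $s>2\delta^3$. So $t<2\delta^2$.

By minimality, $\ell_j$ contains a point $x\in X$ that is on no other line of
the cover. Each of the other $\delta-1$ new lines through $x$ contains at most
$t-1$ further points of $X$. Step 1 now gives
$|\ell_j\cap X|\geq s-(\delta-1)(t-1)$. Consequently
$$\delta s\geq t\bigl(s-(\delta-1)(t-1)\bigr)-\binom t2,
\qquad\text{that is,}\qquad
(t-\delta)s\leq\Bigl(\delta-\frac12\Bigr)t(t-1).$$
Suppose $t>\delta$. The function
$$\frac{t(t-1)}{t-\delta}=t+\delta-1+\frac{\delta(\delta-1)}{t-\delta}$$
is convex for $\delta+1\leq t\leq2\delta^2$, and it is at most
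$2\delta^2+\delta$ at both ends. Hence
$s\leq(\delta-\frac12)(2\delta^2+\delta)<2\delta^3$, a contradiction. So
$t\leq\delta$. Since $|X|=\delta s$ and $|\ell_j\cap X|\leq s$, we conclude
that $t=\delta$ and that the sets $\ell_j\cap X$ partition $X$ into parts of
size $s$.

\emph{Step 3: the function $f=1_X+\sum_{j=1}^{\delta}1_{\ell_j}$ is zero.}

By Step 2, $f$ vanishes on $X$, and its support has at most
$\delta(q-s)=\delta(\delta-1)$ points. Since $q$ is even, (\ref{X}) shows that
the sum of $1_X$ over any old line is $s-1\equiv\delta\pmod2$. Each $\ell_j$
meets that line once. So the support of $f$ meets every old line in an even
number of points. If it contained a point, it would contain another one on
each of the $s$ old lines through that point. This is impossible, as
$s+1>\delta(\delta-1)$.\hfill$\Box$

\medskip

\textbf{Theorem 2.7}~~If $q\geq40$ is even, then
$$M_q(q-2)\leq2q-3-(q/3)^{1/3}\qquad\text{and}\qquad
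M_q(q-1)\leq2q-2-(q/3)^{1/3}.$$

\textbf{Proof:}~~By (\ref{short}) it is enough to prove the first bound.
Suppose that it fails, and put $k=q-2$. After deleting coordinates if
necessary, we have a $(q+k-1-\delta,k)$ MDS code $C$ with $\mathbf0\in C$,
$\delta\geq1$ and $3\delta^3<q$. Take $R$, $F$, $P$ and $e_{i,u}$ as in
Lemma 2.6. Choose distinct $a,c\in F$, put $B=R\cup\{a,c\}$, and let $S$ be
the union of the sets $S_b$, $b\in B\cup\{\infty\}$, of Lemma 2.5 with
$o=\mathbf0$. Define functions on $P$ by
$$g_z=\sum_{i\notin B}e_{i,z_i}\quad(z\in S),\qquad
h_l=\sum_{i\notin B,\ i\neq l}\ \sum_{v\neq0}e_{i,v}\quad(l\notin B).$$
Let $W$ be the $\mathbb F_2$-space spanned by
\begin{itemize}
\item the characteristic functions of the $\delta q$ new lines of $P$,
\item the $2q$ functions $e_{a,u}$ and $e_{c,u}$ with $u\in A$,
\item the $q-1$ functions $g_z$ with $z\in S_\infty$,
\item the $q-1-\delta$ functions $h_l$.
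\end{itemize}
Then $\dim W\leq(\delta+4)q$, and $W$ contains the constant function $1$.

We claim that $g_z\in W$ for all $z\in S$. For $z\in S_\infty$ this holds by
definition, and for $z\in S_b$ with $b\in R$ it follows from Lemma 2.6. If
$z\in S_a\cup S_c$, then $z$ is a point of $P$, and
$g_z+e_{a,z_a}+e_{c,z_c}$ is the sum of the characteristic functions of the
old lines through $z$. Since $q+1$ is odd, the corresponding sum over all
$q+1$ lines through $z$, old and new, is the constant $1$. This proves the
claim.

Now let $l\notin B$ and $u\neq0$. By Lemma 2.5, exactly $q-1$ words $z\in S$
have $z_l=u$, and they take every nonzero symbol once in each other coordinate
outside $B$. Since $q-1$ is odd,
$$\sum_{z\in S,\ z_l=u}g_z=e_{l,u}+h_l .$$
So $e_{l,u}\in W$, and then also $e_{l,0}=1+\sum_{u\neq0}e_{l,u}\in W$. Thus
$W$ contains the characteristic function of every old line, and the incidence
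matrix of the net $P$ has rank $\rho\leq(\delta+4)q$.

On the other hand, Lemma 2.4 with $s=q+1-\delta\leq q$ gives
$\rho^2\geq(s-2)q^2$. Therefore $q-1-\delta\leq(\delta+4)^2$, that is,
$$q\leq\delta^2+9\delta+17 .$$
For $\delta\leq2$ this contradicts $q\geq40$. For $\delta\geq3$ it contradicts
$q>3\delta^3$.\hfill$\Box$

\medskip

With Theorem 1.2 we obtain a bound for alphabets of either parity.

\medskip

\textbf{Corollary 2.7.1}~~$M_q(q-1)\leq2q-2-(q/3)^{1/3}$ for every integer
$q\geq40$.

\medskip

Lemma 2.4 also removes the divisibility condition from Theorem 1.3(3) when $k$
is large.

\medskip

\textbf{Theorem 2.8}~~If $q\geq16$ is even and $k>q+5-2\sqrt q$, then
$M_q(k)\leq q+k-3$.

\medskip

\textbf{Proof:}~~Suppose not. Since $k\geq3$, Theorem 1.1(1) gives an $(n,k)$
MDS code $C$ with $n=q+k-1$, and we may assume $\mathbf0\in C$. The codewords
with prescribed symbols in $k-2$ coordinates form a net of deficiency $0$. So
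no two codewords agree in exactly $k-2$ coordinates. If two codewords, equal
or not, agree in at least $k-3$ coordinates, they therefore agree in $k-3$,
$k-1$ or $q+k-1$ coordinates. These three numbers have the same parity.

For $x\in C$, let $\psi(x)\in\mathbb F_2^{nq}$ be the vector, indexed by the
pairs $(i,u)$, that has a $1$ exactly at the $n$ pairs $(i,x_i)$. The inner
product $\psi(x)\cdot\psi(y)$ is the number of agreements of $x$ and $y$
modulo $2$. Put $B=\{1,\ldots,k\}$ and
$$P=\{x\in C:x_3=\cdots=x_k=0\},\qquad Q=\bigcup_{b=3}^{k}S_b(\mathbf0,B).$$
Any two words of $P\cup Q$ agree in at least $k-3$ coordinates of $B$. Hence
$\psi(x)\cdot\psi(y)$ has the same value for all $x,y\in P\cup Q$. As
$\mathbf0\in P$, the space $V$ spanned by the vectors
$\psi(x)+\psi(\mathbf0)$, $x\in P\cup Q$, is self-orthogonal. So
$\dim V\leq nq/2$.

Let $\rho$ be the rank over $\mathbb F_2$ of the incidence matrix of the
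affine plane $P$. The vectors coming from $P$ span a space of dimension at
least $\rho-1$. The vector coming from $x\in S_b$, $b\geq3$, has a $1$ at
$(b,x_b)$, where all the other spanning vectors have a $0$. Thus
$$\rho-1+(k-2)(q-1)\leq\dim V\leq\frac{q(q+k-1)}2,$$
which rearranges to
$$k(q-2)\leq(q+5)(q-2)+8-2\rho .$$
Lemma 2.4 with $s=q+1$ gives $\rho^2\geq q^3-q^2-q\geq q(q-1)^2$. Since
$q\geq16$,
$$2\rho\geq2\sqrt q\,(q-2)+2\sqrt q\geq2\sqrt q\,(q-2)+8 .$$
Hence $k\leq q+5-2\sqrt q$, a contradiction.\hfill$\Box$

\medskip

For $q=108$, where Theorems 1.1 and 1.3 add nothing to (\ref{bush}) in
dimensions $k<q$, we get the following.

\medskip

\textbf{Corollary 2.8.1}~~$M_{108}(k)\leq k+105$ for $k\geq93$. Moreover, by
Theorem 2.7, $M_{108}(106)\leq209$ and $M_{108}(107)\leq210$.

\section{Conclusion}

The bounds $M_q(q-1)\leq q+2$ and $M_q(q-2)\leq q+1$, proved in \cite{YZ} for
$q\equiv4\pmod6$, hold for every even $q\geq4$ that is not divisible by $3$.
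As a result, $M_q(q-1)$ is now known for all prime powers $q\geq3$. Ranks over
$\mathbb F_2$ give bounds that also cover the multiples of $6$. They lower
Bush's bound by at least $(q/3)^{1/3}$ for even $q\geq40$ and
$k\in\{q-2,q-1\}$, and by at least $2$ for even $q\geq16$ and
$k>q+5-2\sqrt q$. These two bounds are still far from the conjectured values.
We have not settled the Main Conjecture in dimensions $q-1$ and $q-2$ when
$6\mid q$, and we obtain no new bound in dimension $q-2$ when $q$ is odd.

\end{document}
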